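# Noisy Early Stopping with Quadratic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Early Stopping (NES) keeps the checkpoint with the highest accuracy on a noisy validation set. Under asymmetric label noise, its choice can have a constant multiple of the best checkpoint's clean error $\varepsilon$, however large the validation set. This study asks how much of that loss is forced by the noisy labels. For unknown, invertible, diagonally dominant class-conditional noise, we prove that the minimax regret of a deterministic selection rule is
$$\frac{\varepsilon^2}{4}\Big(\frac1{u_1}+\frac1{u_2}\Big)+O(\varepsilon^3),$$
where $u_1,u_2$ are the frequencies of the two rarest classes. The leading term depends on neither the noise matrix nor the number of checkpoints, and it is attained using only each checkpoint's noisy confusion matrix. We also find the exact constant for randomised rules and give a parameter-free rule with a finite-sample guarantee. For singular noise matrices the optimal regret is linear in $\varepsilon$, and we determine its coefficient.

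## 1 Introduction

### 1.1 Context and Problem Statement

Toner and Storkey (2024) study how to choose among the checkpoints of a training run when the validation labels are noisy. They prove that noisy accuracy always identifies the best checkpoint only under uniform symmetric noise. For asymmetric noise they give a bound on the clean accuracy lost, and observe that it permits large losses.

These results concern one statistic, the trace of the noisy confusion matrix. A validation set supplies the whole matrix at every epoch. We ask: **what is the best that any rule can do with a noisy validation set?**

If the noise matrix were known and invertible, we could undo the noise and lose nothing. However, noisy data do not in general identify this matrix, and the resulting uncertainty in a checkpoint's clean error is as large as the error itself. We show that this uncertainty cancels to first order when checkpoints are compared, and we compute what remains.

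**Scope** We treat class-conditional noise and arbitrary finite sets of classifiers. We assume no clean labels, anchor points or separability, and nothing about how the classifiers were trained.

**Contributions** Our main result is the minimax regret, with its sharp constant, for every number of classes and every vector of class frequencies. It shows that the boundary found by Toner and Storkey is specific to noisy accuracy. NES has worst-case regret $o(\varepsilon)$ exactly when the noise is *symmetric*, whereas the best rule does so exactly when the noise is *invertible*.

### 1.2 Paper Outline

Section 2 sets up the problem and Section 3 discusses related work. Section 4 presents the results as five facts. Appendix A contains the proofs.

## 2 Background

### 2.1 Notation and Terminology

**Domains** Labels lie in $\{1,\dots,c\}$ with $c\ge2$. The probability simplex is $\Delta$, with vertices $e_k$. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, the largest absolute column sum. The smallest clean class probability is $\pi=\min_k\mathbb P(Y=k)>0$.

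**Label Noise** The noisy label satisfies $\mathbb P(\widetilde Y=i\mid Y=k,X)=T_{ik}$. Set
$$\gamma=\min_{i\ne k}(T_{kk}-T_{ik}),\qquad \Gamma=\max_{i\ne k}(T_{kk}-T_{ik})\le1.$$
We assume throughout that $T$ is *diagonally dominant*, meaning $\gamma>0$. For separable data this is the class-preserving condition of Toner and Storkey. The noise is symmetric exactly when $\gamma=\Gamma$.

**Risk and Regret** The clean and noisy risks of a classifier are $R(f)=\mathbb P(f(X)\ne Y)$ and $R^\eta(f)=\mathbb P(f(X)\ne\widetilde Y)$. Given a set $\mathcal Q$ of $N$ classifiers, let $f_*$ minimise $R$ over $\mathcal Q$ and put $R_*=R(f_*)$. The *regret* of $f\in\mathcal Q$ is $R(f)-R_*$.

**Confusion Matrices** The clean and noisy confusion matrices are
$$K^f_{ik}=\mathbb P(Y=i,f(X)=k),\qquad J^f_{ik}=\mathbb P(\widetilde Y=i,f(X)=k).$$
Normalising their columns to sum to one gives $B^f$ and $M^f$ respectively. Thus $J^f=TK^f$ and $M^f=TB^f$. The entry $B^f_{kk}$ is the *precision* of $f$ on class $k$.

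### 2.2 Main Proposal: Corrected Noisy Early Stopping

NES maximises $\operatorname{tr}J^f$. Our simplest rule uses the NES choice as a pilot for re-scoring the checkpoints.

> **Algorithm 1: Corrected NES**
> 1. Let $h_0$ maximise $\operatorname{tr}J^f$ over $\mathcal Q$.
> 2. For $j=0,1$, let $h_{j+1}$ maximise $\operatorname{tr}\big((M^{h_j})^{-1}J^f\big)$ over $\mathcal Q$. If the inverse is undefined, keep $h_j$.
> 3. Return $h_2$.

This attains the optimal order of regret. The rules attaining the optimal constants are constructed in Appendix A.3.

### 2.3 Assumptions and Problem Statement

Like Toner and Storkey, we allow any checkpoint to be selected and, until Section 4.4, take the validation set to be unlimited. An *instance* consists of a clean distribution, a matrix $T$ and a finite set $\mathcal Q$. A *rule* receives $\mathcal Q$ and the distribution of $(X,\widetilde Y)$, and returns a member of $\mathcal Q$.

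Fix $\gamma_0\in(0,1)$ and $u\in\Delta$ with $0<u_1\le u_2\le\dots\le u_c$. Let $\mathcal I(\varepsilon)$ contain the instances in which $T$ is invertible, $\gamma\ge\gamma_0$, and
$$R_*\le\varepsilon,\qquad |\mathbb P(Y=k)-u_k|\le\varepsilon\quad\text{for all }k.\tag{1}$$
The tolerance on the class frequencies is the accuracy with which a classifier of risk $\varepsilon$ reveals them.

**Problem Statement:** Determine $\mathcal R_{\rm det}(\varepsilon)$, the smallest worst-case regret over $\mathcal I(\varepsilon)$ among deterministic rules, and $\mathcal R_{\rm rand}(\varepsilon)$, its analogue for the expected regret of randomised rules. Rules may depend on $u$, $\gamma_0$ and $\varepsilon$.

## 3 Related Work

**Noisy Validation** Chen et al. (2021) justify noisy accuracy under diagonally dominant noise when a perfect classifier is available. Their inequality and the bound of Toner and Storkey (2024) both yield regret of order $R_*$ when it is not. Zhu et al. (2024) show that ignoring the noise is nearly minimax optimal over a broad class of instance-dependent noise models. For class-conditional noise, we find that ignoring it gives the wrong order of regret.

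**Correction-Based Methods** Scoring with $T^{-1}$ is the backward correction (Natarajan et al., 2013; Patrini et al., 2017). Estimating $T$ by a model's noisy confusion matrix is also established (Goldberger and Ben-Reuven, 2017). Khetan et al. (2018) alternate such estimates with retraining, and analyse two rounds for binary labels with a known uniform prior. Recently, de Juan et al. (2026) bounded the error of estimating $T$ from selected regions, with a bias linear in the regions' impurity. The ingredients of Algorithm 1 are therefore not ours. We contribute its regret analysis, the minimax rules and the matching lower bounds.

**Unknown Noise** Blanchard et al. (2016) identify binary noise under an irreducibility condition, and Reeve and Kabán (2019) obtain minimax rates under related conditions. Some criteria rank classifiers identically before and after noise, including binary balanced error (Menon et al., 2015) and the absolute determinant of the confusion matrix (Xu et al., 2019). These generally differ from accuracy. Bakshi and Maity (2023) show that the Bayes classifier is not identifiable in general, with the exception of two classes known to be exactly balanced. We quantify what non-identifiability costs in model selection. We are not aware of an earlier determination of this cost.

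## 4 The Regret of Selecting with Noisy Labels

### 4.1 Noisy Accuracy and Its Correction

The first fact is our baseline. It restates the argument of Chen et al. and of Toner and Storkey as a sharp ratio.

**Fact 1:** NES satisfies $R(h_0)\le(\Gamma/\gamma)R_*$. For every $T$ this ratio is best possible, even as $R_*\to0$.

**Fact 2:** Let $T$ be invertible.

(a) Suppose $h$ has precision at least $1-\delta$ on every class, where $\delta\le1/6$. Then any maximiser $h'\in\mathcal Q$ of $\operatorname{tr}((M^h)^{-1}J^f)$ satisfies
$$R(h')\le\frac{R_*}{1-2\delta}.$$

(b) If $R_*\le\gamma\pi/9$, Algorithm 1 has regret at most $4R_*^2/\pi$.

**Example: Circular Noise** With $c\ge3$ classes and 40% of each class relabelled as the next, $\Gamma=0.6$ and $\gamma=0.2$. NES can therefore triple the best error. If its choice has 95% precision on each class, one correction reduces the worst-case ratio to $10/9$, for any $c$.

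### 4.2 Invertible Label Noise

Our main result gives the exact leading term. Define
$$\Lambda(u)=\max_{\mu\in\Delta}\ \sum_{k=1}^c\frac{\mu_k}{u_k}\Big(2-\frac{c\,\mu_k}{c-1}\Big).$$

**Fact 3:** As $\varepsilon\to0$,
$$\mathcal R_{\rm det}(\varepsilon)=\frac{\varepsilon^2}{4}\Big(\frac1{u_1}+\frac1{u_2}\Big)+O(\varepsilon^3),\qquad \mathcal R_{\rm rand}(\varepsilon)=\frac{\varepsilon^2}{4}\Lambda(u)+O(\varepsilon^3).$$
The implied constants depend only on $u$ and $\gamma_0$. The upper bounds use only the matrices $J^f$.

The lower bounds are local. Fix any invertible $T_0$ with positive entries and $\gamma(T_0)>\gamma_0$. For sufficiently small $\varepsilon$, they hold even if the rule is told that $\|T-T_0\|\le2\varepsilon/u_1$.

For balanced classes the leading terms are
$$\frac{c\,\varepsilon^2}{2}\qquad\text{and}\qquad\frac{c\,\varepsilon^2}{2}\Big(1-\frac1{2(c-1)}\Big).$$
Randomisation thus halves the regret for two classes and helps little for many.

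**Why the Regret Is Quadratic** Take the minimum of each off-diagonal clean confusion entry over the good checkpoints. This *floor*, of total mass $s$, can be confused with label noise. The best checkpoint's error above the floor, of mass $r$, is observable to first order. Mistaking the floor for noise changes the cost of an error on class $k$ by $O(s/u_k)$, and only errors above the floor affect comparisons. The regret is therefore of order $rs$. Since $r+s\le\varepsilon$, this product is at most $\varepsilon^2/4$.

The floor is suggested by Toner and Storkey's explanation of why NES works in practice, namely that the off-diagonal entries reach their minima at nearly the same epoch. Exact simultaneity is the case $r=0$.

### 4.3 Singular Label Noise

For $c\ge3$, diagonal dominance does not imply invertibility. An example is
$$T=\begin{pmatrix}0.55&0.275&0\\0.45&0.45&0.45\\0&0.275&0.55\end{pmatrix}.$$
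Define
$$\rho(T)=\max\ \frac{\sum_{t=1}^m(1-p^t_{i_t})}{\sum_{t=1}^m(1-p^t_{i_{t+1}})}.\tag{2}$$
The maximum is over $2\le m\le c$, distinct labels $i_1,\dots,i_m$ with $i_{m+1}=i_1$, and $p^1,\dots,p^m\in\Delta$ with $Tp^1=\dots=Tp^m$. It depends only on the kernel of $T$.

**Fact 4:** Fix $T$ and reveal it to the rule. For all sufficiently small $\varepsilon$, the deterministic minimax regret over instances satisfying (1) is exactly $(\rho(T)-1)\varepsilon$. If $T$ is singular, then $\rho(T)\ge c/(c-2)$, and every randomised rule has worst-case expected regret at least $\varepsilon/(c-2)$.

**Remark:** Suppose a rule sees only the classifiers' outputs and the noisy labels. The lower bounds in Facts 3 and 4 then hold even for separable data with class-preserving noise. To see this, append $Y$ to $X$ as a feature that the classifiers ignore.

### 4.4 Finite Validation Sets

**Fact 5:** There is an absolute constant $C$ with the following property. Let $T$ be invertible and $\alpha\in(0,1)$. Put $\kappa=\|T^{-1}\|$ and $L=c^2+\log(N/\alpha)$. Run Algorithm 1 on the empirical confusion matrices of $n$ i.i.d. noisy examples, independent of $\mathcal Q$. If
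$$R_*\le\gamma\pi/C\qquad\text{and}\qquad n\ge C(\kappa^2+\gamma^{-2})L/\pi,$$
then with probability at least $1-\alpha$,
$$R(h_2)-R_*\le C\bigg(\frac{R_*^2}{\pi}+\kappa\sqrt{\frac{R_*L}{n}}+\frac{\kappa^2L}{n}\bigg).$$

The same validation set serves every checkpoint and every round. The conditioning of $T$ enters only the sampling terms.

## 5 Conclusion

### 5.1 Summary

Under invertible class-conditional noise, the first-order regret of NES is avoidable without clean data. The unavoidable regret is quadratic, and its leading constant depends only on the class frequencies. Under singular noise, a first-order regret remains even when the noise is known.

### 5.2 Limitations and Future Directions

**Accuracy Regime** Fact 3 concerns small $\varepsilon$, and its optimal rules use $u$, $\gamma_0$ and $\varepsilon$. Fact 2(a) applies more widely, since it requires only good per-class precision.

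**Sample Size** We do not claim that the sampling terms of Fact 5, particularly their dependence on $c$, are optimal.

**Practice** These are worst-case results, and we report no experiments. They do not cover instance-dependent noise. When the noise is known to be exactly symmetric, NES has zero population regret and needs no correction.

## Appendix A: Theoretical Proofs

### A.1 Fact 1

For a $c\times c$ matrix $U$, define the score $S_U(f)=\operatorname{tr}(UJ^f)=\mathbb E\,U_{f(X),\widetilde Y}$. Its *costs* are $w_{ik}=(UT)_{kk}-(UT)_{ik}$.

**Lemma A.1.** Suppose $0<\underline w\le w_{ik}\le\overline w$ for all $i\ne k$. If $S_U(f)\ge S_U(f_*)-\zeta$, then $\underline w\,R(f)\le\overline w\,R_*+\zeta$.

*Proof.* Conditioning on $(X,Y)$ gives
$$S_U(f)=\mathbb E\,(UT)_{Y,Y}-\mathbb E\,w_{f(X),Y}.$$
The first term does not depend on $f$. Since $w_{kk}=0$, the last expectation lies between $\underline wR(f)$ and $\overline wR(f)$. ∎

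Taking $U=I$ proves the bound in Fact 1. With $\eta=\mathbb P(\widetilde Y\ne Y)$, the same identity gives
$$\gamma R(f)\le R^\eta(f)-\eta\le R(f).\tag{3}$$

For sharpness, take separable data and two classifiers. The first errs on mass $\varepsilon$, always at cost $\Gamma$. The second errs on mass slightly below $\varepsilon\Gamma/\gamma$, always at cost $\gamma$. NES selects the second.

### A.2 Fact 2

**Lemma A.2.** Let $B$ be column-stochastic with all $B_{kk}\ge1-\delta$, where $\delta\le1/6$. Put $\tau=2\delta/(1-2\delta)\le1/2$. Then $W=B^{-1}$ exists, $\|W-I\|\le\tau$, and
$$1\le W_{kk}-W_{ik}\le1+\tau\qquad(i\ne k).$$

*Proof.* Since $\|I-B\|\le2\delta$, the Neumann series gives $\|W-I\|\le\tau$. This implies the upper bound.

For the lower bound, put $\beta=1-B_{kk}$ and $v=e_k-Be_k$. Then $v_k=\beta$, $v_i\le0$, $\|v\|=2\beta$ and $We_k=e_k+v+(W-I)v$. Hence
$$W_{kk}-W_{ik}\ge1+\beta-2\tau\beta\ge1.\qquad∎$$

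**Lemma A.3.** If $R(h)<\pi$, then every class $k$ has $\mathbb P(h(X)=k)\ge\pi-R(h)$ and $B^h_{kk}\ge1-R(h)/\pi$.

*Proof.* Let $a$ and $b$ be the masses of false positives and false negatives for class $k$, and let $p=\mathbb P(Y=k)$. Then $a+b\le R(h)$ and $\mathbb P(h(X)=k)=a+p-b$. Also
$$1-B^h_{kk}=\frac a{a+p-b}\le\frac{a+b}{a+p}\le\frac{R(h)}\pi.\qquad∎$$

*Proof of Fact 2.* For $U=(M^h)^{-1}$ we have $UT=(B^h)^{-1}$, so the noise matrix cancels. By Lemma A.2 the costs lie in $[1,1/(1-2\delta)]$, and Lemma A.1 gives (a).

For (b), Fact 1 gives $R(h_0)\le\pi/9$. Lemma A.3 and (a) then give $R(h_1)\le9R_*/7$. Apply them again with $\delta=9R_*/(7\pi)\le1/7$ to obtain
$$R(h_2)-R_*\le\frac{2\delta}{1-2\delta}R_*\le\frac{18R_*^2}{5\pi}.\qquad∎$$

### A.3 Fact 3: Upper Bounds

We reduce selection to a linear game and then bound the regret in that game.

An *array* has entries indexed by ordered pairs of distinct labels. For a nonnegative array $x$, let $|x|$ be the sum of its entries. Inner products are entrywise. Define the linear map
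$$\phi_{kl}(z)=\frac1{u_k}\Big(z_{lk}+\sum_{i\ne k}z_{ik}\Big)\qquad(k\ne l).$$
In this subsection, all implied constants and the required smallness of $\varepsilon$ depend only on $u$ and $\gamma_0$.

**Lemma A.4.** Given the matrices $J^f$ of an instance in $\mathcal I(\varepsilon)$, one can compute

- a set $\mathcal Q''\subseteq\mathcal Q$ containing $f_*$;
- numbers $r,s\ge0$ with $r+s=\varepsilon+O(\varepsilon^2)$;
- for each $f\in\mathcal Q''$, a number $d_f$ and an array $x^f\ge0$ with $|x^f|\le r$.

For some unobserved number $D$ and array $z\ge0$ with $|z|\le s$, these satisfy
$$R(f)=D+d_f-\langle x^f,\phi(z)\rangle+O(\varepsilon^3)\qquad(f\in\mathcal Q'').\tag{4}$$

*Proof.* **Shortlist.** Let $h$ be the NES choice and put
$$\mathcal Q'=\{f\in\mathcal Q:R^\eta(f)\le R^\eta(h)+\varepsilon\}.$$
By (3), $\eta\le R^\eta(h)\le R^\eta(f_*)\le\eta+\varepsilon$. Thus $f_*\in\mathcal Q'$, and every $f\in\mathcal Q'$ has $R(f)\le2\varepsilon/\gamma_0$. Consequently $K^f=\operatorname{diag}(u)+O(\varepsilon)$ on $\mathcal Q'$, and $B^h=I+O(\varepsilon)$.

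For $f\in\mathcal Q'$ we can compute
$$G^f:=(M^h)^{-1}(J^f-J^h)=(B^h)^{-1}(K^f-K^h)=K^f-K^h+O(\varepsilon^2).$$
This matrix is $O(\varepsilon)$. Its rows sum to zero, because $K^f$ and $K^h$ have the same row sums.

**Floor.** For $i\ne k$, define
$$z_{ik}=\min_{g\in\mathcal Q'}K^g_{ik},\qquad x^f_{ik}=G^f_{ik}-\min_{g\in\mathcal Q'}G^g_{ik}.$$
Both arrays are nonnegative, and $x^f$ is observable. Using $G^h=0$ and the estimate for $G^f$, we get
$$G^f_{ik}=x^f_{ik}-x^h_{ik},\qquad K^f_{ik}=z_{ik}+x^f_{ik}+O(\varepsilon^2).\tag{5}$$
Summing the second identity gives $\big|R(f)-|z|-|x^f|\big|\le C_0\varepsilon^2$ for a constant $C_0=C_0(u,\gamma_0)$. Set
$$r_0=\min_{f\in\mathcal Q'}|x^f|,\qquad r=r_0+2C_0\varepsilon^2,\qquad s=\varepsilon-r_0+C_0\varepsilon^2,$$
and let $\mathcal Q''=\{f\in\mathcal Q':|x^f|\le r\}$. Optimality of $f_*$ implies $f_*\in\mathcal Q''$. The bound $R_*\le\varepsilon$ implies $|z|\le s$.

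**Expansion.** For an array $y$, let $A(y)$ be the matrix with off-diagonal entries $A(y)_{ik}=y_{ik}/u_k$ and zero column sums. Since $\mathbb P(h(X)=k)=u_k+O(\varepsilon)$, (5) gives
$$B^h=I+A(x^h)+A(z)+O(\varepsilon^2).$$
Define the observable number $d_f=-\operatorname{tr}\big((I+A(x^h))G^f\big)$. Then
$$R(f)-R(h)=-\operatorname{tr}(B^hG^f)=d_f-\operatorname{tr}(A(z)G^f)+O(\varepsilon^3).$$
Finally, $G^f_{kk}=-\sum_{l\ne k}G^f_{kl}$ and (5) give
$$\operatorname{tr}(A(z)G^f)=\sum_k\sum_{i\ne k}\frac{z_{ik}}{u_k}\big(G^f_{ki}-G^f_{kk}\big)=\langle x^f-x^h,\phi(z)\rangle.$$
This proves (4) with $D=R(h)+\langle x^h,\phi(z)\rangle$. ∎

**Lemma A.5.** Consider finitely many losses $\ell(f,z)=d_f-\langle x^f,\phi(z)\rangle$, where $x^f\ge0$ and $|x^f|\le r$. Without knowing $z$, one can choose $\hat f$ so that, for all $z\ge0$ with $|z|\le s$,
$$\ell(\hat f,z)-\min_g\ell(g,z)\le rs\Big(\frac1{u_1}+\frac1{u_2}\Big).$$
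There is also a random choice for which the expectation of the left side is at most $rs\Lambda(u)$.

*Proof.* **Deterministic choice.** Put $t=s(1/u_1-1/u_2)$, and let $\hat f$ minimise
$$d_f-t\sum_{l\ne1}x^f_{1l}.$$
Set $\psi_{kl}=\phi_{kl}(z)-t\mathbf 1\{k=1\}$. For every $g$,
$$\ell(\hat f,z)-\ell(g,z)\le\langle x^g-x^{\hat f},\psi\rangle\le r\cdot\operatorname{diam}\big(\{0\}\cup\{\psi_{kl}:k\ne l\}\big).$$
Zero and the entries with $k\ne1$ lie in $[0,2s/u_2]$. The entries with $k=1$ lie in $[a-t,2a-t]$, where $a=\sum_{i\ne1}z_{i1}/u_1\in[0,s/u_1]$. The diameter is therefore at most
$$\max\Big\{\frac{2s}{u_2},\ \frac s{u_1},\ \frac{2s}{u_1}-t,\ \frac{2s}{u_2}+t\Big\}=s\Big(\frac1{u_1}+\frac1{u_2}\Big).$$

**Random choice.** The case $s=0$ is immediate, so let $s>0$. The expected regret of any random choice is convex in $z$. It therefore suffices to consider the vertices of the domain: the zero array and the arrays with one nonzero entry, equal to $s$.

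For a distribution $\nu$ on these vertices, write $\bar z=\mathbb E_\nu z$. By the minimax theorem for finite games, the optimal expected regret is
$$\max_\nu\Big[\min_f\ell(f,\bar z)-\mathbb E_\nu\min_g\ell(g,z)\Big]\le\max_\nu\,\mathbb E_\nu\max_g\langle x^g,\phi(z)-\phi(\bar z)\rangle.\tag{6}$$
Let $\nu_{ik}$ be the probability of the vertex with $z_{ik}=s$, and put $\mu_k=\sum_{i\ne k}\nu_{ik}$. Then $\phi_{kl}(\bar z)=s(\nu_{lk}+\mu_k)/u_k$.

At $z=0$, all entries of $\phi(z)-\phi(\bar z)$ are nonpositive. At the vertex with $z_{ik}=s$, entry $(k,i)$ equals
$$s(2-\nu_{ik}-\mu_k)/u_k\ge s(1-\mu_k)/u_k\ge0.$$
This is the largest entry: the others in row $k$ are at most $s(1-\mu_k)/u_k$, and those in other rows are nonpositive. By this and Cauchy–Schwarz, the expectation on the right of (6) is at most
$$rs\sum_k\frac{2\mu_k-\mu_k^2-\sum_{i\ne k}\nu_{ik}^2}{u_k}\le rs\sum_k\frac{\mu_k}{u_k}\Big(2-\frac{c\,\mu_k}{c-1}\Big).$$
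Here $\sum_k\mu_k\le1$. Each summand on the right increases on $[0,1/c]$, so we may raise coordinates lying below $1/c$ until $\mu\in\Delta$. The bound is thus at most $rs\Lambda(u)$. ∎

Apply Lemma A.5 to the output of Lemma A.4. Since $f_*\in\mathcal Q''$ and
$$rs\le\frac{(r+s)^2}4=\frac{\varepsilon^2}4+O(\varepsilon^3),$$
equation (4) gives both upper bounds in Fact 3.

### A.4 Fact 3: Lower Bounds

Fix an invertible $T_0$ with positive entries and $\gamma(T_0)>\gamma_0$. Symmetric noise at a small positive rate is one example. We construct instances that share their classifiers and their entire noisy distribution.

**Distributions.** Let $X=(Z,V)$, where $Z\sim u$ and $V$ is independent and uniform on $[0,1]$. Put $a_k=\varepsilon/(2u_k)$.

For $k\ne i$, define *world $(k,i)$* as follows. If $Z\ne k$, then $Y=Z$. If $Z=k$, then, independently of $V$, we have $Y=i$ with probability $a_k$ and $Y=k$ otherwise. The noise matrix equals $T_0$, except that its $k$th column is
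$$\frac{T_0e_k-a_kT_0e_i}{1-a_k}.$$
For small $\varepsilon$, this matrix is stochastic and invertible, has $\gamma\ge\gamma_0$, and lies within $4a_k\le2\varepsilon/u_1$ of $T_0$. The class frequencies lie within $\varepsilon/2$ of $u$. In every world, the law of $\widetilde Y$ given $X$ is $T_0e_Z$.

**Classifiers.** Take numbers $q_k\in[0,2]$, to be chosen below, and set
$$b=(1-2a_1)\frac\varepsilon2,\qquad r_k=\frac b{1-q_ka_k}.$$
Then $r_k\le\varepsilon/2$ and $r_k=\varepsilon/2+O(\varepsilon^2)$. For $l\ne j$, let $f_{lj}$ predict $j$ on the event $\{Z=l,\ V\le r_l/u_l\}$, which has mass $r_l$, and predict $Z$ elsewhere.

Always predicting $Z$ has risk $\varepsilon/2$ in every world. Accounting for the changed predictions, the risk of $f_{lj}$ in world $(k,i)$ is
$$\frac\varepsilon2+r_l\Big(1-a_l\mathbf 1\{l=k\}-a_l\mathbf 1\{(l,j)=(k,i)\}\Big).\tag{7}$$
This is at most $\varepsilon$, so all the instances belong to $\mathcal I(\varepsilon)$.

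**Deterministic rules.** Take $q_k=1$ and $\mathcal Q=\{f_{12},f_{21}\}$. Since $r_k=b+a_kr_k$, the regret of $f_{21}$ in world $(1,2)$ is
$$r_2-r_1(1-2a_1)=a_1r_1+a_2r_2=\frac{\varepsilon^2}4\Big(\frac1{u_1}+\frac1{u_2}\Big)+O(\varepsilon^3).$$
The regret of $f_{12}$ in world $(2,1)$ is the same. A rule makes the same choice in both worlds, so it incurs this regret in one of them.

**Randomised rules.** Let $\mathcal Q$ contain all the $f_{lj}$. Let $\mu$ attain $\Lambda(u)$, put $q_k=c\mu_k/(c-1)$, and draw world $(k,i)$ with probability $\mu_k/(c-1)$. By (7), every classifier has average risk
$$\frac\varepsilon2+r_l(1-q_la_l)=\frac\varepsilon2+b.$$
The rule's choice is independent of the world, so it has this average risk too. In world $(k,i)$, the classifier $f_{ki}$ has risk $\varepsilon/2+b-a_kr_k(2-q_k)$. The average regret is therefore at least
$$\sum_k\mu_ka_kr_k(2-q_k)=\frac{\varepsilon^2}4\Lambda(u)+O(\varepsilon^3).$$
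This completes the proof of Fact 3. ∎

### A.5 Fact 4

A zero denominator in (2) would force $p^t=e_{i_{t+1}}$ for every $t$. Two columns of $T$ would then be equal, contradicting diagonal dominance. The maximum therefore exists by compactness. Taking all $p^t$ equal shows that $\rho:=\rho(T)\ge1$.

**Upper bound.** Partition the data space according to the vector of predictions of all members of $\mathcal Q$. On a cell of positive mass with noisy label distribution $v$, define
$$b_{ij}=\max\{(1-p_i)-\rho(1-p_j):p\in\Delta,\ Tp=v\}.$$
Regard these numbers as edge weights on the labels. Loops have nonpositive weight because $\rho\ge1$, and simple cycles have nonpositive weight by (2).

We may thus use the standard path potential. Let $\lambda_i$ be the largest weight of a possibly empty walk starting at $i$. It is finite and satisfies $\lambda_i-\lambda_j\ge b_{ij}$.

Choose $\hat f$ to minimise $\mathbb E\,\lambda_{f(X)}$, using the potential of the cell containing $X$. The clean label distribution of each cell is feasible in the definition of $b_{ij}$. Hence
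$$R(\hat f)-\rho R_*\le\mathbb E\,b_{\hat f(X),f_*(X)}\le\mathbb E\big[\lambda_{\hat f(X)}-\lambda_{f_*(X)}\big]\le0.$$

**Lower bound.** Take a maximiser in (2), reading indices modulo $m$. Create $m$ points, indexed by $y$, each of mass
$$w=\frac\varepsilon{\sum_t(1-p^t_{i_{t+1}})}.$$
Classifier $f_a$ predicts $i_{a+y}$ at point $y$. In world $a$, the clean label distribution at $y$ is $p^{a+y}$.

Put the remaining mass on points with fixed clean labels, which every classifier predicts correctly. Give the classes the masses $u-w\sum_tp^t$, which are nonnegative for small $\varepsilon$.

All worlds have class frequencies $u$ and the same noisy distribution. In world $a$, we have $R(f_a)=\rho\varepsilon$ and $R(f_{a+1})=\varepsilon$. A rule that selects $f_a$ thus has regret at least $(\rho-1)\varepsilon$ in that world.

**Singular matrices.** The entries of a nonzero kernel vector of $T$ sum to zero. After scaling, it equals $p^+-p^-$ for two probability vectors with disjoint supports, of sizes $n_+$ and $n_-$. Let $i$ and $j$ index their respective largest entries. Then
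$$p^+_i+p^-_j\ge\frac1{n_+}+\frac1{n_-}\ge\frac4c.$$
In (2), take $(i_1,i_2)=(j,i)$ and $(p^1,p^2)=(p^+,p^-)$. The ratio is
$$\frac2{2-p^+_i-p^-_j}\ge\frac c{c-2}.$$
Applied to this pair, the construction above has two classifiers and two worlds. A randomised rule errs with probability at least $1/2$ in one of them, giving expected regret at least $\varepsilon/(c-2)$. ∎

### A.6 Fact 5

Hats denote empirical quantities, and $\lesssim$ hides absolute constants that do not depend on $C$. Write
$$\omega_f=\sqrt{\frac{(R(f)+R_*)L}n}+\frac Ln,\qquad\sigma=\kappa\sqrt{\frac{R_*L}n}+\frac{\kappa^2L}n.$$
The hypotheses give $\sigma\le2\pi/C$.

**Concentration.** With probability at least $1-\alpha$, both of the following hold.

(i) For every $f\in\mathcal Q$ and every matrix $U$,
$$\big|\widehat S_U(f)-\widehat S_U(f_*)-S_U(f)+S_U(f_*)\big|\lesssim\omega_f\max_{i,k}|U_{ik}|.$$

(ii) For every $f\in\mathcal Q$ and $k$ with $\mathbb P(f(X)=k)\ge\pi/2$,
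$$\|(\widehat M^f-M^f)e_k\|\lesssim\sqrt{L/(n\pi)}.$$

For (i), scaling and convexity reduce the claim to the $2^{c^2}$ matrices with entries $\pm1$. For these, $U_{f(X),\widetilde Y}-U_{f_*(X),\widetilde Y}$ is bounded by $2$ and has second moment at most $4(R(f)+R_*)$. Bernstein's inequality and a union bound give the claim.

For (ii), Chernoff's bound gives at least $n\pi/4$ examples with $f(X)=k$, except with probability $e^{-n\pi/16}$. Conditional on their number $m$, Hoeffding's inequality applied to every subset of labels bounds the probability of an $\ell_1$ error above $t$ by $2^ce^{-mt^2/2}$. Take a union bound over $f$ and $k$.

The rest of the proof is deterministic on this event, with $C$ sufficiently large.

**The pilot.** Lemma A.1 and (i) give $\gamma R(h_0)\le R_*+O(\omega_{h_0})$. Absorbing the square root by the AM–GM inequality yields
$$R(h_0)\lesssim\frac{R_*}\gamma+\frac L{\gamma^2n}.$$
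Hence $R(h_0)\le\pi/6$.

**One correction.** Suppose $h\in\mathcal Q$ has $\delta:=R(h)/\pi\le1/6$, and let $h'$ be the next iterate. Put $\widehat B=T^{-1}\widehat M^h$. Lemma A.3 and (ii) give
$$\xi:=\|\widehat B-B^h\|\lesssim\kappa\sqrt{L/(n\pi)},$$
so $\xi\le1/20$. Lemmas A.2 and A.3 give $\|(B^h)^{-1}\|\le3/2$. Therefore $\widehat B$ is invertible, with
$$\|\widehat B^{-1}\|\le2,\qquad\|\widehat B^{-1}-(B^h)^{-1}\|\le3\xi.$$
The matrix $U=(\widehat M^h)^{-1}=\widehat B^{-1}T^{-1}$ thus has entries bounded by $2\kappa$. By Lemma A.2, its costs lie in $[1-3\xi,\,1+3\delta+3\xi]$.

Write $v=R(h')-R_*$. Lemma A.1 and (i) give
$$(1-3\xi)v\le(3\delta+6\xi)R_*+O\bigg(\kappa\sqrt{\frac{(2R_*+v)L}n}+\frac{\kappa L}n\bigg).$$
Since $R_*\le\pi$, we have $\xi R_*\lesssim\sigma$. Using $\kappa\ge1$ and AM–GM once more, we obtain
$$R(h')-R_*\lesssim\frac{R(h)R_*}\pi+\sigma.\tag{8}$$

**Two corrections.** Applying (8) to $h_0$ gives $R(h_1)\lesssim R_*+\sigma$, and hence $R(h_1)\le\pi/6$. Applying it to $h_1$ gives
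$$R(h_2)-R_*\lesssim\frac{(R_*+\sigma)R_*}\pi+\sigma\lesssim\frac{R_*^2}\pi+\sigma.\qquad∎$$
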